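# WHAT DOES THE FORECAST-ERROR BOUND NEED? A SHORT CONVERGENCE PROOF FOR FEDERATED LEARNING WITH STALE UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server can forecast every client's update and correct the forecasts with inverse-weighted residuals from the clients that report. Anonymous (2026) bounds the average squared gradient norm of this scheme in terms of forecast and propensity errors. That proof uses the conditional moments of the aggregate, mean and variance bounds for local training, and an unrolled drift recursion. We prove the bound without any of these. Centering only the gradient noise and the report indicators gives two linear inequalities in two unknowns, and one absorption completes the argument. The resulting statement contains the original term by term. It drops one of the three step-size conditions, relaxes the other two by a factor of eight, and lowers five of the six coefficients.

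## 1 INTRODUCTION

In federated training, only some clients report in a given round (McMahan et al., 2017). A server can compensate by estimating how often each client reports (Wang & Ji, 2024) or by reusing earlier updates (Gu et al., 2021; Jhunjhunwala et al., 2022; Rodio & Neglia, 2024). Anonymous (2026) treats both devices through one forecast–residual estimator. Theorem 1 of that paper, which we call the *forecast-error bound*, covers arbitrary forecasts and estimated propensities on smooth nonconvex objectives.

The only earlier proof known to us centers the server step at its conditional mean. This choice is costly. After several stochastic local steps, neither the mean nor the variance of a client update is explicit. Each needs its own estimate, and each estimate introduces a drift term that must be carried through the descent calculation.

We ask *how much of this work the bound actually requires*. Its two forecast terms involve realized residuals, so there is no need to split a residual into a mean and a fluctuation. Keeping it whole makes both terms appear directly in the server step.

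The contribution has three parts. First, we give a proof with no auxiliary lemma, no recursion over local steps, and no tuned Young parameter. Second, the proof yields a stronger statement, in which the propensity ratio affects neither the admissible step size nor the local-noise term. Third, a one-client example shows that the two forecast terms have the correct order.

## 2 THE ESTIMATOR AND ITS EXISTING ANALYSES

**Problem setting.** The objective is $f=\sum_{i=1}^N w_if_i$, with nonnegative weights summing to one, and $\theta^0$ is fixed. In round $t$, each client has a local trajectory, defined whether or not it reports:

$$\theta_i^{t,0}=\theta^{t-1},\qquad \theta_i^{t,k+1}=\theta_i^{t,k}-\eta_c\big(\nabla f_i(\theta_i^{t,k})+\xi_i^{t,k}\big),\qquad 0\le k<K.$$

Its update is $\Delta_i^t=\theta^{t-1}-\theta_i^{t,K}$. From forecasts $F_i^t$, propensity estimates $q_i^t>0$, and report indicators $I_i^t$, the server forms the augmented Horvitz–Thompson step (Horvitz & Thompson, 1952; Robins et al., 1994)

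$$\hat g^t=\sum_i w_iF_i^t+\sum_i I_i^t\frac{w_i}{q_i^t}(\Delta_i^t-F_i^t),\qquad \theta^t=\theta^{t-1}-\eta_s\hat g^t. \tag{1}$$

Let $\mathcal H_{t-1}$ be the history before round $t$. The assumptions are those of Anonymous (2026).

- **(A1) Objective.** Each $\nabla f_i$ is $L$-Lipschitz, $f\ge f_\star>-\infty$, and $\sum_i w_i\|\nabla f_i-\nabla f\|^2\le\delta^2$ everywhere.
- **(A2) Local noise.** Given the history before its local step, $\xi_i^{t,k}$ is centered with second moment at most $\sigma^2$. Given $\mathcal H_{t-1}$, different clients have independent noise families.
- **(A3) Participation.** The indicators are Bernoulli with parameters $p_i>0$. Those of round $t$ are independent of one another and, jointly, of $\mathcal H_{t-1}$ and that round's local noise.
- **(A4) Server state.** Both $F_i^t$ and $q_i^t$ are $\mathcal H_{t-1}$-measurable, and $(p_i/q_i^t)^2\le\chi$ almost surely for a constant $\chi\ge1$. Forecasts and iterates are square integrable.

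The effective step is $\widetilde\eta=\eta_s\eta_cK$, and the forecast errors are

$$V^t=\frac1{(\eta_cK)^2}\sum_i w_i^2\,\frac{1-p_i}{p_i}\,\mathbb E\|\Delta_i^t-F_i^t\|^2,\qquad 
B^t=\sum_i w_i\,\mathbb E\Big[\Big(\frac{p_i}{q_i^t}-1\Big)^2\|\Delta_i^t-F_i^t\|^2\Big]. \tag{2}$$

**Closest proof.** Table 1 compares the original argument with ours. The original drift recursion is of the kind used by Karimireddy et al. (2020) and Reddi et al. (2021).

Table 1: The two proofs of the forecast-error bound. Numbers in the middle column refer to Anonymous (2026).

| Step | Original proof | Appendix A |
|---|---|---|
| Randomness of the aggregate | Conditional mean and variance (Proposition 1) | One orthogonal sum |
| Mean of a local update | Lemma 1, first part | Not needed |
| Variance of a local update | Lemma 1, second part | Not needed |
| Local drift | Recursion with a $K$-dependent Young parameter, unrolled and bounded by an exponential (Lemma 2) | One Cauchy–Schwarz estimate |
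| Assembly | Coefficients collected under three step-size conditions | One completed square and one absorption |

**Borrowed techniques.** The individual inequalities we use are standard. Completing the square in a descent step with bias and centered noise appears in Ajalloeian & Stich (2020), where the bias is a function of the current iterate. The FedNova analysis (Wang et al., 2020) separates martingale noise from the gradients along a local trajectory. It also bounds accumulated drift in terms of itself, solves for it, and substitutes the result. We use both ideas, but do not solve for the drift separately. Xiang et al. (2026, Lemma 15) measure drift through gradient differences, as we do, and then unroll a recursion.

**Related partial-participation analyses.** Wang et al. (2026) condition on all local noise before revealing the reporting set, and we use the same order. Their analysis and that of FedVARP (Jhunjhunwala et al., 2022) concern uniform sampling and strip the local noise from the updates before bounding the sampling error. Their noise terms therefore carry an inverse participation rate, and their sampling terms do not involve the realized residuals of Eq. (2). Morishita (2026) treats misspecified propensities under strong convexity, without forecasts. What we add is the decomposition in Eq. (7) and its combination with an unsolved drift inequality.

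## 3 WHAT THE BOUND REQUIRES

**Theorem 1 (Forecast-error bound).** *Assume (A1)–(A4). If $\widetilde\eta L\le1/2$ and $\eta_cKL\le1/3$, then for every $T\ge1$,*

$$\begin{aligned}
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^{t-1})\|^2\le{}&\frac{4(f(\theta^0)-f_\star)}{\widetilde\eta T}+\frac{4\widetilde\eta L\sigma^2}{K}\sum_i w_i^2\\
&+9\eta_c^2(K-1)L^2\sigma^2+9\eta_c^2K(K-1)L^2\delta^2\\
&+\frac{4\chi\widetilde\eta L}{T}\sum_{t=1}^TV^t+\frac{4}{(\eta_cK)^2T}\sum_{t=1}^TB^t.
\end{aligned}\tag{3}$$

Appendix A contains the whole proof. The original theorem has the same six nonnegative terms, with the conditions and coefficients in Table 2. Its conditions imply ours, and its coefficients are at least as large because $\chi\ge1$. It therefore follows at full strength.

Table 2: Step-size conditions and coefficients. Coefficients are listed in the order of the terms in Eq. (3).

| | $\widetilde\eta L$ | $\chi\widetilde\eta L$ | $\eta_cKL$ | Coefficients |
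|---|---|---|---|---|
| Anonymous (2026) | $\le1/16$ | $\le1/2$ | $\le1/24$ | $8,\ 8\chi,\ 70,\ 420,\ 4\chi,\ 40$ |
| Theorem 1 | $\le1/2$ | Unrestricted | $\le1/3$ | $4,\ 4,\ 9,\ 9,\ 4\chi,\ 4$ |

**The bias need not be a conditional mean.** The proof writes the normalized server direction as $\nabla f+b+z$, with $z$ centered. The descent step allows $b$ to be random and correlated with $z$, so we may choose the most convenient $z$. We use the raw gradient noise and the second part of

$$\frac{I_i}{q_i}-1=\Big(\frac{p_i}{q_i}-1\Big)+\frac{I_i-p_i}{q_i}.$$

Multiplied by the realized residual, the first part produces $B^t$ and the second produces $\chi V^t$. Local drift enters only through $b$ and is never multiplied by $\chi$. This is why the condition on $\chi\widetilde\eta L$ disappears.

**An analytic example.** Let $N=K=1$, $f(\theta)=\theta^2/2$, and $\sigma=0$. Fix a constant estimate $0<q\le p<1$, so that $\chi=(p/q)^2$, and use the forecast $F^t=\eta_c(\theta^{t-1}-1)$. Then $V^t=V=(1-p)/p$, $B^t=B=\eta_c^2(p/q-1)^2$, and

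$$\theta^t=(1-\widetilde\eta)\theta^{t-1}+\widetilde\eta\,(1-I^t/q).$$

The mean of $\theta^t$ tends to $1-p/q$, and its variance tends to $\widetilde\eta\,p(1-p)/((2-\widetilde\eta)q^2)$. As $T\to\infty$, the left and right sides of Eq. (3) thus tend to

$$\frac{B}{\eta_c^2}+\frac{\chi\widetilde\eta V}{2-\widetilde\eta}\qquad\text{and}\qquad\frac{4B}{\eta_c^2}+4\chi\widetilde\eta V,$$

which differ by a factor of at most eight. For $q<p$, the $B$ term dominates as $\widetilde\eta\to0$. The $V$ term dominates as $p\to0$ with $p/q$ fixed, so the one remaining factor of $\chi$ is necessary.

## 4 DISCUSSION AND CONCLUSION

The forecast-error bound follows from the summed local recursion, used twice. At intermediate steps it controls the drift, and at the final step it decomposes the server update. The exact conditional moments of Anonymous (2026) remain useful for comparing forecasts at a fixed history, but the convergence bound does not depend on them.

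The interpretation of the bound is unchanged. It treats $V^t$ and $B^t$ as inputs and does not show that a particular forecasting rule keeps them small. We make no claim that the numerical constants are optimal.

## AI USE STATEMENT

An AI system produced the proof and the text. The proof has not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

There are no experiments. Appendix A uses no result from the cited papers. It relies on the Cauchy–Schwarz and Jensen inequalities, orthogonality, and the quadratic upper bound for a function with Lipschitz gradient.

## A PROOF OF THEOREM 1

Fix a round $t$ and drop its index from the client variables. Write $\theta=\theta^{t-1}$ and

$$a=\nabla f(\theta),\qquad u_i^k=\nabla f_i(\theta_i^k)-\nabla f_i(\theta),\qquad Y_i=\frac{\Delta_i-F_i}{\eta_cK}.$$

Sums over $k$ run from $0$ to $K-1$. The two unknowns are

$$G=\mathbb E\|a\|^2,\qquad U=\frac1K\sum_{i,k}w_i\,\mathbb E\|u_i^k\|^2.$$

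All expectations below are finite by (A4), since gradients grow at most linearly, $f$ grows at most quadratically, and $1/q_i\le\sqrt\chi/p_i$. Summing the local steps gives

$$\theta-\theta_i^k=\eta_c\Big(k\nabla f_i(\theta)+\sum_{j<k}u_i^j+\sum_{j<k}\xi_i^j\Big),\qquad 0\le k\le K. \tag{4}$$

By (A2), the vectors $\xi_i^k$ are pairwise orthogonal in $L^2$. Within a client, condition on the history before the later step. Across clients, use independence given $\mathcal H_{t-1}$.

### A.1 THE LOCAL TRAJECTORY

By (A1), $\|u_i^k\|\le L\|\theta-\theta_i^k\|$ and $\sum_iw_i\|\nabla f_i(\theta)\|^2\le\|a\|^2+\delta^2$. Apply $\|x+y+v\|^2\le3(\|x\|^2+\|y\|^2+\|v\|^2)$ to Eq. (4), with Cauchy–Schwarz for the middle term and orthogonality for the last:

$$\sum_iw_i\,\mathbb E\|u_i^k\|^2\le3\eta_c^2L^2\big(k^2(G+\delta^2)+kKU+k\sigma^2\big).$$

Use $k^2\le kK$ and average over $k$, whose mean is $(K-1)/2$. This gives the first inequality,

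$$U\le\tfrac32\rho\,\big(G+U+\delta^2+\sigma^2/K\big),\qquad\text{where }\rho=\eta_c^2K(K-1)L^2\le\tfrac19. \tag{5}$$

### A.2 THE SERVER STEP

Equation (1) can be written as

$$\hat g=\sum_iw_i\Delta_i+\sum_iw_i\Big(\frac{I_i}{q_i}-1\Big)(\Delta_i-F_i). \tag{6}$$

Inserting Eq. (4) with $k=K$ into the first sum shows that $\theta^t=\theta-\widetilde\eta\,(a+b+z)$, where

$$b=\frac1K\sum_{i,k}w_iu_i^k+\sum_iw_i\Big(\frac{p_i}{q_i}-1\Big)Y_i,\qquad 
z=\frac1K\sum_{i,k}w_i\xi_i^k+\sum_iw_i\frac{I_i-p_i}{q_i}\,Y_i. \tag{7}$$

Given $\mathcal H_{t-1}$ and all the local noise of the round, $q_i$, $Y_i$, and $\xi_i^k$ are fixed, while the $I_i-p_i$ are independent and centered with variances $p_i(1-p_i)$. Together with (A2), this shows that all $NK+N$ summands of $z$ are pairwise orthogonal and centered given $\mathcal H_{t-1}$. In particular, $\mathbb E\langle a,z\rangle=0$.

Apply Jensen's inequality to each of the two averages in $b$. For $z$, use orthogonality and $p_i(1-p_i)/q_i^2\le\chi(1-p_i)/p_i$. The results are

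$$\mathbb E\|b\|^2\le2U+\frac{2B^t}{(\eta_cK)^2},\qquad 
\mathbb E\|z\|^2\le\frac{\sigma^2}K\sum_iw_i^2+\chi V^t. \tag{8}$$

### A.3 DESCENT AND ABSORPTION

Since $f$ is $L$-smooth and $2\widetilde\eta L\le1$, every outcome satisfies

$$\begin{aligned}
\frac2{\widetilde\eta}\big(f(\theta^t)-f(\theta)\big)
&\le-2\langle a,a+b+z\rangle+\widetilde\eta L\|a+b+z\|^2\\
&\le-2\langle a,a+b+z\rangle+\|a+b\|^2+2\widetilde\eta L\|z\|^2\\
&=-\|a\|^2+\|b\|^2-2\langle a,z\rangle+2\widetilde\eta L\|z\|^2.
\end{aligned}$$

Taking expectations and using Eq. (8) gives the second inequality,

$$G\le2X^t+2U,\qquad\text{where }X^t=\frac{\mathbb E[f(\theta^{t-1})-f(\theta^t)]}{\widetilde\eta}+\frac{\widetilde\eta L\sigma^2}K\sum_iw_i^2+\chi\widetilde\eta LV^t+\frac{B^t}{(\eta_cK)^2}. \tag{9}$$

Add $U$ to both sides and apply Eq. (5), noting that $\frac92\rho\le\frac12$:

$$G+U\le2X^t+3U\le2X^t+\tfrac12(G+U)+\tfrac92\rho\,\big(\delta^2+\sigma^2/K\big).$$

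Hence $\mathbb E\|\nabla f(\theta^{t-1})\|^2\le G+U\le4X^t+9\rho\,(\delta^2+\sigma^2/K)$. Average over $t=1,\dots,T$. The function differences telescope to at most $f(\theta^0)-f_\star$, which gives Eq. (3). $\square$
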